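# Coordinate-wise Step Sizes in Linear Latent Diffusion: A Cube-Root Law for Random Inverse Problems at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rout et al. showed that a linear latent diffusion model solves a noiseless inverse problem in one guided step, using one step size per eigenvector of the measurement Gram matrix. We ask how many steps are needed with one step size per *latent coordinate*, tuned to the operator but not to the image. Consider $k$ latent dimensions and $k$ measurements, which are either Gaussian or pixels of a random subspace of ambient dimension above $2k$. At error $k^{-30}$, scalar step sizes need $k/2$ steps. We construct positive coordinate-wise step sizes, of $O(\log k)$ bits each, that need only $O(k^{1/3}\log k)$ plain gradient steps. We also prove that $\Omega(k^{1/3})$ steps are necessary at this bit length, even with negative step sizes and the gluing objective. These results hold with high probability and in exact arithmetic.

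## 1 Introduction

We study how many guidance steps a latent diffusion model [1] needs in order to solve a linear inverse problem. Algorithms such as DPS [2] and PSLD [3] alternate denoising with gradient steps on a measurement loss. Every step is a pass through a network, while the step sizes can be tuned once and reused for all images with the same degradation.

Rout et al. [3] analyze these algorithms when the images lie in a $k$-dimensional subspace. They note that a scalar step size does not give exact recovery in their two-step model, and they offer two remedies. The first is a separate step size for each coordinate (their Theorem 3.7). As their appendix makes precise, the coordinates are those of an eigenbasis that depends on the operator, so this step size is a dense $k\times k$ matrix. The second is to minimize a gluing objective exactly (their Theorem 3.8), which amounts to solving the linear system. This leaves open what can be achieved with ordinary gradient steps and one step size for each actual latent coordinate.

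Earlier work suggests that little can be gained. For scalar step sizes, the Chebyshev schedule [4, 5] takes $O(\sqrt\kappa\log(1/\varepsilon))$ steps at condition number $\kappa$. This is optimal in the worst case among algorithms that learn about the matrix only through products [6, 7]. Square Gaussian systems have $\kappa\approx k^2$, and Braverman et al. [8] use them to prove a lower bound of $\tilde\Omega(k)$ products. Analyses of coordinate-wise step sizes usually take the best *fixed* diagonal preconditioner as their benchmark [9, 10]. When the eigenvectors are random, the coordinates all look alike, and rescaling them seems pointless.

In this paper, we show that coordinate-wise step sizes that *change over time* are polynomially faster in exactly this situation. Our main idea is that a tiny step, a huge step and another tiny step can together act as an arbitrary dense block of side $\Theta(\sqrt k)$. We know of no earlier separation of this kind. It does not conflict with [6, 7, 8], because our step sizes depend on the operator, as do those of [3].

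**We make three contributions.**

1. Suppose the latent basis is random and the normalized spectrum has variance bounded below. We show that $\tilde O(1+r^2/k)$ positive coordinate-wise steps remove the effect of the $r$ smallest eigenvalues, for any $r$ up to a constant fraction of $k$ (Theorem 3.3).
2. For random compressed sensing and inpainting with $k$ measurements, this gives error $\varepsilon$ in $O(k^{1/3}\log(k/\varepsilon))$ steps (Theorem 3.4).
3. On the same problems, the exponent $1/3$ is optimal for step sizes of polylogarithmic bit length. Exact recovery by measurement steps takes at least $\sqrt{k/2}$ steps, even with arbitrary real step sizes (Theorems 3.5 and 3.6).

## 2 Background and Method

**Notation:** $D(w)$ is the diagonal matrix with entries $w$, and $\odot$ is the element-wise product. For an index set $L$, we write $\mathbf 1_L$ for its indicator and $\Pi_L=D(\mathbf 1_L)$. The matrix $X_L$ consists of the rows of $X$ in $L$, and $X_{LL'}$ is a submatrix. Unmarked norms are Euclidean or spectral. Eigenvalues and singular values are listed in increasing order.

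In the linear model of [3], an image is $x^*=\mathcal Sz^*$, where $z^*\sim\mathcal N(0,I_k)$ and $\mathcal S\in\mathbb R^{d\times k}$ has orthonormal columns. The decoder is $\mathcal S$, the encoder is $\mathcal S^T$, and the normalized latent denoiser is the identity. We observe $y=\mathcal Ax^*$.

Let $H$ be $(\mathcal{AS})^T(\mathcal{AS})$ times a fixed normalizing constant. Up to scalar factors, the measurement loss has gradient $H(z-z^*)$, and the gluing objective of PSLD has gradient $H^2(z-z^*)$. Both are computable from $y$. We repeat the noiseless guided update of [3]:

$$z_t=z_{t-1}-\eta_t\odot H(z_{t-1}-z^*)-\gamma_t\odot H^2(z_{t-1}-z^*),\qquad t=1,\dots,T. \tag{1}$$

A *schedule* is a list of vectors $\eta_t,\gamma_t\in\mathbb R^k$. The case $\gamma_t=0$ is the GML-DPS update of [3], whose goodness term vanishes in this model. The final error is $z_T-z^*=\Phi(z_0-z^*)$, where

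$$\Phi=\big(I-D(\eta_T)H-D(\gamma_T)H^2\big)\cdots\big(I-D(\eta_1)H-D(\gamma_1)H^2\big).$$

We call the schedule *$\varepsilon$-accurate* if $\|\Phi\|\le\varepsilon$. For an independent Gaussian start, the mean squared error is $2\|\Phi\|_F^2$, which is within a factor $2k$ of $\|\Phi\|^2$.

A schedule may depend on $H$, but not on $z^*$ or $z_0$. Without this restriction, the step sizes could simply encode the answer.

### 2.1 Method

Our construction takes $\gamma_t=0$. Scalar Chebyshev steps quickly remove all of the error outside the $r$ lowest eigenvectors. What remains can be removed by one $r\times r$ matrix correction, as in deflation and two-grid methods [11]. The difficulty is to carry out this correction with diagonal steps and no extra memory.

**Relaxation.** Repeating the step $\eta=\mathbf 1_L$ minimizes the loss over the coordinates in $L$. In the limit, the error is multiplied by

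$$E_L=I-\Pi_LH_{LL}^{-1}\Pi_LH,\qquad\text{where}\qquad E_L^2=E_L,\quad \Pi_LHE_L=0,\quad E_L\Pi_L=0. \tag{2}$$

Here $H_{LL}^{-1}$ is padded with zeros. Thus relaxation sets the gradient on $L$ to zero and erases any earlier displacement of those coordinates.

**Tiny, huge, tiny.** We reserve a set $J$ of coordinates as scratch space. Let $w\ge0$ be supported on $J$, and let $\alpha,\beta$ be blocks outside $J$. Expanding the product and using $D(w)HE_J=0=E_JD(w)$ gives

$$\begin{aligned}&E_J\,(I-\delta^2\Pi_\beta H)\,(I-\delta^{-3}D(w)H)\,(I-\delta^2\Pi_\alpha H)\,E_J\\&\qquad=E_J\Big[(I-\delta^2\Pi_\beta H)(I-\delta^2\Pi_\alpha H)-\delta\,\underbrace{\Pi_\beta HD(w)H\Pi_\alpha}_{\text{dense block}}\,H\Big]E_J .\end{aligned}\tag{3}$$

For small $\delta$, the last term dominates the two tiny steps. It is a gradient step whose step size is a matrix. The $\Theta(k)$ nonnegative entries of $w$ can make this matrix any block of side $\Theta(\sqrt k)$.

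Small steps add up to first order, so $O(1+r^2/k)$ such blocks assemble a small multiple of any $r\times r$ matrix. One more huge step amplifies the result. Extracting a higher-order term by separating scales is familiar from perturbation gadgets [12] and approximate algebraic computation [13].

Algorithm 1 lists the schedule. It uses disjoint sets $J,P,Q,R$ with $|P|=|Q|=|R|=r$. The instruction Relax($L$) stands for $O(\log(1/\delta))$ steps with $\eta=\mathbf 1_L$. The parameters are chosen in Appendix A.1.

> **Algorithm 1: Coordinate-wise schedule**
>
> 1. Take the scalar Chebyshev steps for the interval $[\lambda_{r+1}(H)/2,\,1]$.
> 2. Relax($J\cup R$).
> 3. For each pair of blocks $\alpha\subset P$ and $\beta\subset Q$: Relax($J$); take the three steps $\delta^2\mathbf 1_\alpha$, $\ \delta^{-3}w_{\beta\alpha}$, $\ \delta^2\mathbf 1_\beta$; Relax($J$).
> 4. Take the step $\delta^{-1}\mathbf 1_R$.
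> 5. Repeat line 1.
>
> Every entry of every step is rounded up to a positive multiple of $2^{-b}$.

## 3 Theoretical Results

We first analyze Algorithm 1 for a general spectrum. We then specialize to two random inverse problems and prove lower bounds for them. Proofs are deferred to Appendix A.

### 3.1 Problem Setup

**Assumption 3.1.** $H=OD(\lambda)O^T$, where $O$ is a Haar orthogonal matrix and $0<\lambda_1\le\dots\le\lambda_k\le1$ are fixed.

**Assumption 3.2.** The spectral variance $\frac1k\sum_j\lambda_j^2-\big(\frac1k\sum_j\lambda_j\big)^2$ is at least $v_0>0$.

The randomness in Assumption 3.1 concerns only the latent basis. Replacing $\mathcal S$ by a random rotation $\mathcal SO^T$ changes neither the data distribution nor the autoencoder loss of [3], and it can be done without knowing $\mathcal A$. The condition $\lambda_1>0$ is the recoverability assumption of [3].

Our two *random models* have $k$ measurements, as in [3].

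- **Compressed sensing.** $\mathcal S$ is arbitrary, $\mathcal A\in\mathbb R^{k\times d}$ has independent $\mathcal N(0,1)$ entries, and $H=(\mathcal{AS})^T(\mathcal{AS})/(144k)$.
- **Inpainting.** Here $d\ge2k+1$, the matrix $\mathcal S$ is uniformly random with orthonormal columns, $\mathcal A$ selects $k$ fixed pixels, and $H=d\,(\mathcal{AS})^T(\mathcal{AS})/(144k)$.

Let $\mathbb F_b=\{j2^{-b}:1\le j\le4^b\}$ be the grid of positive $2b$-bit fixed-point numbers. Every $o(1)$ below refers to $k\to\infty$, uniformly in $d$.

### 3.2 Fast Recovery using Coordinate-wise Step Sizes

**Theorem 3.3 (Deflation using Coordinate-wise Steps).** *Suppose Assumptions 3.1 and 3.2 hold. There are $c,C>0$, depending only on $v_0$, such that for each integer $1\le r\le ck$ the following holds with probability at least $1-C/k$. For every $\varepsilon\in(0,1/2]$, there is an $\varepsilon$-accurate schedule with $\gamma_t=0$ and $\eta_t\in\mathbb F_b^{\,k}$, where*

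$$T\le C\Big(\frac{r^2}{k}+\frac1{\sqrt{\lambda_{r+1}}}\Big)\log\frac{k}{\lambda_1\varepsilon},\qquad b\le C\log\frac{k}{\lambda_1\varepsilon}.$$

The smallest eigenvalue enters only through the logarithm. For example, if all but $O(\sqrt k)$ eigenvalues are bounded below, then logarithmically many steps suffice.

In the random models, $\sqrt{\lambda_{r+1}}$ is of order $r/k$. The two terms $r^2/k$ and $k/r$ balance at $r=k^{2/3}$.

**Theorem 3.4 (Recovery in Cube-Root Many Steps).** *In either random model, with probability $1-o(1)$, for every $\varepsilon\in(0,1/2]$ there is an $\varepsilon$-accurate schedule with $\gamma_t=0$ and $\eta_t\in\mathbb F_b^{\,k}$, where*

$$T=O\big(k^{1/3}\log(k/\varepsilon)\big),\qquad b=O(\log(k/\varepsilon)).$$

### 3.3 Limits of Coordinate-wise Step Sizes

The next theorem allows any number format, either sign, and coordinate-wise gluing steps.

**Theorem 3.5 (Lower Bound at Finite Precision).** *Consider either random model. Fix $0<\varepsilon\le k^{-30}$, $b\ge1$, and a set $\mathbb F\subset\mathbb R$ with at most $2^b$ elements. With probability $1-o(1)$, the following hold for an absolute constant $c>0$.*

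1. *Every $\varepsilon$-accurate schedule with entries in $\mathbb F$ has*
$$T\ge c\min\Big\{k,\ \Big(\frac{k\log(1/\varepsilon)}{b}\Big)^{1/3}\Big\}.$$
2. *Every $\frac12$-accurate schedule with entries in $\mathbb F$ has $T\ge c\,\big(k/(b\log k)\big)^{1/3}$.*
3. *Every $\varepsilon$-accurate schedule of the form $\eta_t=a_t\eta$, $\gamma_t=a_t'\gamma$, with $a_t,a_t'\in\mathbb F$ and $\eta,\gamma\in\mathbb F^k$, has $T\ge c\min\{k,\ (k\log(1/\varepsilon)/b)^{1/2}\}$.*

Take $\varepsilon=k^{-30}$ and the grid of Theorem 3.4. The optimal number of steps then lies between $ck^{1/3}$ and $Ck^{1/3}\log k$.

We also record what holds without a limit on precision.

**Theorem 3.6 (Lower Bounds for Real Step Sizes).** *In either random model, the following hold with probability $1-o(1)$.*

1. *Every $k^{-30}$-accurate schedule with scalar step sizes has $T\ge k/2$.*
2. *For fixed $A\ge1$, every $k^{-31}$-accurate schedule with entries in $[-k^A,k^A]$ has $T\ge c_Ak^{1/4}$, where $c_A>0$ depends only on $A$.*
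3. *Every schedule with $\gamma_t=0$ and $\Phi=0$ has $T\ge\sqrt{k/2}$.*

Part 1 is a variant of the lower bound of [8]. Part 3 follows from the Ledermann bound of factor analysis [14]. We include both for comparison.

These results have three consequences for the random models.

**The eigenbasis is essential for one-step recovery.** If its coordinates are read as latent coordinates, Theorem 3.7 of [3] cannot be extended to any bounded number of steps.

**Variation in time is essential for the cube root.** At error $k^{-30}$ and logarithmic bit length, scalar steps need $\Omega(k)$ iterations and a fixed diagonal preconditioner needs $\Omega(\sqrt k)$. A changing diagonal needs $\tilde\Theta(k^{1/3})$.

**Gluing does not change the exponent.** The upper bound does not use it, and the lower bound permits it.

## 4 Conclusion

We determined, up to a logarithmic factor, how fast finite-precision coordinate-wise guidance can solve two random inverse problems in the linear latent diffusion model. The answer is the cube root of the latent dimension, and positive step sizes attain it without momentum or auxiliary vectors.

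**Limitations.** We analyze the noiseless iteration (1) in exact arithmetic. The step sizes span a large polynomial range, the constants are not optimized, and we report no experiments. Constructing the schedule requires knowing $H$, so it is a preprocessing step for a fixed operator. For polynomially bounded real step sizes of unlimited precision, our exponents $1/4$ and $1/3$ do not match. For exact recovery by measurement steps, the answer lies between $\sqrt{k/2}$ and $k$, and we leave it open.

## A Technical Proofs

**Standard facts.** We use the following results.

- **(F1)** For $m\ge j$, the singular values of an $m\times j$ standard Gaussian matrix lie in $[\sqrt m-\sqrt j-t,\ \sqrt m+\sqrt j+t]$ with probability at least $1-2e^{-t^2/2}$ [15].
- **(F2)** A $j\times j$ standard Gaussian matrix has $\sigma_{\min}\le t/\sqrt j$ with probability at most $2.35\,t$ [16].
- **(F3)** A $1$-Lipschitz function on the unit sphere of $\mathbb R^m$ deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2}$ [17].
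- **(F4)** Consider a class of sets of VC dimension $h$. With probability at least $1-e^{-t}$, an i.i.d. sample of size at least $C(h+t)$ meets every set in the class that has measure at least $1/256$ [18].

A uniformly random orthonormal frame can be written as $G(G^TG)^{-1/2}$ with $G$ standard Gaussian. Hence (F1) and (F2) imply:

- **(F5)** For $r\le m\le k$, any $r$ fixed rows of a uniform $m\times r$ frame have $\sigma_{\min}\ge k^{-3}$ with probability $1-O(1/k)$.

### A.1 Proof of Theorem 3.3

Constants in this subsection depend only on $v_0$, and we may assume that $k$ is large. For matrices, $O(x)$ refers to the spectral norm. Put $\Lambda=k/\lambda_1$, and write $O^*(x)$ for a quantity of norm at most $\Lambda^Cx$.

Choose a small constant $\theta>0$, and then a much smaller constant $\theta'>0$. Let $\ell=\lfloor\theta'\sqrt k\rfloor$, and take $c=\theta/2$ in the theorem. Round $r$ up to a multiple of $\ell$. This keeps $r\le\theta k$ and increases the claimed bound on $T$ by at most a constant factor.

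Fix disjoint sets $J,P,Q,R$ with $|J|=\lfloor\theta k\rfloor$ and $|P|=|Q|=|R|=r$, and put $K=J\cup R$. Split $P$ and $Q$ into blocks of size $\ell$. Let $V$ consist of the first $r$ columns of $O$.

**Lemma A.1 (Random Submatrices).** *Let $\Sigma$ be an $m\times m$ symmetric matrix with Haar eigenvectors and a fixed spectrum in $[0,1]$, of mean $\mu$ and variance $v\ge v_0/2$. Let $|L|=j$, with $j/m$ below a small constant. There is a coupling with an $(m-j)\times j$ standard Gaussian matrix $G$ such that, with probability $1-O(e^{-j})$,*

$$\Sigma_{LL}=\mu I+O(\sqrt{j/m}),\qquad \Sigma_{L^cL}=\sqrt{v/m}\;GU,\qquad U=I+O(\sqrt{j/m}).$$

*Proof.* Apply (F3) to $x^T\Sigma x$ at each point $x$ of a $1/4$-net of the unit sphere of $\mathbb R^L$. The net can be taken to have at most $9^j$ points, so a union bound gives the first claim. The same argument applies to $\Sigma^2$. Therefore

$$\Sigma_{L^cL}^T\Sigma_{L^cL}=(\Sigma^2)_{LL}-(\Sigma_{LL})^2=vI+O(\sqrt{j/m}).$$

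Let $Y$ be the positive square root of this matrix. The law of $\Sigma_{L^cL}$ is invariant under left rotations. We may thus write $\Sigma_{L^cL}=G(G^TG)^{-1/2}Y$. Set $U=(G^TG/m)^{-1/2}Y/\sqrt v$ and apply (F1). $\square$

**Lemma A.2 (Good Event).** *With probability $1-O(1/k)$, all of the following hold.*

- *(a) $H_{KK}\succeq(v_0/2)I$.*
- *(b) For all blocks $\alpha\subset P$, $\beta\subset Q$ and every $X\in\mathbb R^{\ell\times\ell}$, there is $w\ge0$, supported on $J$, with $(HD(w)H)_{\beta\alpha}=X$ and $\|w\|_1\le Ck\|X\|_F$.*
- *(c) The $r\times r$ matrices $V_R$, $(HE_J)_{RQ}$ and $(HE_KV)_P$ are invertible, and their inverses are $O^*(1)$.*

*Proof.* **(a)** The mean of a spectrum in $[0,1]$ is at least its variance. Apply Lemma A.1 with $L=K$, using that $\theta$ is small.

**(b)** Apply Lemma A.1 to $H$ with $L=\alpha\cup\beta$. Let $g_i\in\mathbb R^{2\ell}$, $i\in J$, be the corresponding rows of $G$. Then

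$$H_{\beta i}H_{i\alpha}=\frac vk\,Y_i,\qquad Y_i=(U^Tg_i)_\beta\,(U^Tg_i)_\alpha^T .$$

It suffices to show that the convex hull of the $Y_i$ contains the Frobenius ball of radius $1/64$ about zero.

Call a symmetric $2\ell\times2\ell$ matrix $N$ *admissible* if $\|N\|_F\ge1/2$ and $|\operatorname{tr}N|\le1/64$. For such an $N$ and a standard Gaussian vector $g$, put $\xi=g^TNg-\operatorname{tr}N$. This variable has mean zero and standard deviation $\sigma=\sqrt2\|N\|_F\ge1/2$. Its fourth moment is $3\sigma^4+48\operatorname{tr}N^4\le15\sigma^4$.

Hölder's inequality gives $\mathbb E|\xi|\ge\sigma/4$, so $\mathbb E\xi_+\ge\sigma/8$. The Paley–Zygmund inequality then gives $\Pr(\xi\ge\sigma/16)\ge1/256$. Hence

$$\Pr\big(g^TNg\ge1/64\big)\ge1/256 .$$

These events are halfspaces in the variable $gg^T$, so they form a class of VC dimension at most $4\ell^2$. Since $\theta'$ is small relative to $\theta$, (F4) applies to the sample $(g_i)_{i\in J}$. With probability $1-e^{-\Omega(k)}$,

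$$\max_{i\in J}\ g_i^TNg_i\ge1/64\qquad\text{simultaneously for all admissible }N. \tag{4}$$

Now let $Z\in\mathbb R^{\ell\times\ell}$ have $\|Z\|_F=1$. Then $\langle Z,Y_i\rangle=g_i^TNg_i$, where

$$N=U\tilde ZU^T,\qquad\tilde Z=\frac12\begin{pmatrix}0&Z^T\\Z&0\end{pmatrix}.$$

We have $\|N\|_F\ge\sigma_{\min}(U)^2/\sqrt2\ge1/2$. Since $\operatorname{tr}\tilde Z=0$, we also have

$$|\operatorname{tr}N|\le\|U^TU-I\|_F\le C\sqrt\ell\sqrt{\ell/k}\le C\theta'\le1/64 .$$

So $N$ is admissible. Its dependence on $G$ is harmless, because (4) is uniform in $N$. The support function of the convex hull is therefore at least $1/64$ in every unit direction, which proves the inclusion. A union bound over at most $k^2$ pairs of blocks gives (b).

**(c)** By (F5), both $V_R$ and $V_P$ have $\sigma_{\min}\ge k^{-3}$.

The matrix $HE_J$ is the Schur complement $\Sigma$ of $H_{JJ}$ in $H$, padded with zeros. It satisfies $0\preceq HE_J\preceq H\preceq I$, and $H-HE_J$ has rank $|J|$. Thus $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^2$ differ from $\operatorname{tr}H$ and $\operatorname{tr}H^2$ by at most $2|J|$. For small $\theta$, the spectral variance $v'$ of $\Sigma$ is therefore at least $v_0/2$.

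The law of $\Sigma$ is invariant under rotations of $\mathbb R^{J^c}$. Condition on its spectrum and apply Lemma A.1 with $L=Q$. This gives $\Sigma_{RQ}=\sqrt{v'/|J^c|}\,G_RU$ with $\sigma_{\min}(U)\ge1/2$. Now (F2) bounds the inverse.

Finally, let $\Sigma'$ be the Schur complement of $H_{KK}$, and put $Y=(HE_KV)_{K^c}=\Sigma'V_{K^c}$. The inverse of $\Sigma'$ is a principal submatrix of $H^{-1}$, so $\Sigma'\succeq\lambda_1I$. Hence

$$\sigma_{\min}(Y)\ge\lambda_1\sigma_{\min}(V_P)\ge\lambda_1k^{-3}.$$

Multiplying $O$ on the left by a rotation of $\mathbb R^{K^c}$ multiplies $Y$ by the same rotation. So $Y(Y^TY)^{-1/2}$ is a uniform frame, and (F5) gives $\sigma_{\min}(Y_P)\ge\lambda_1k^{-6}$. $\square$

From now on we work on this event, and the argument is deterministic. Let $\delta=\varepsilon\Lambda^{-C_1}$ for a sufficiently large constant $C_1$, and let $b=\lceil21\log_2(1/\delta)\rceil$. No $O^*$ constant below depends on $C_1$.

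**Step 1: the matrix correction.** Let $B$ be the $k\times k$ matrix that vanishes outside rows $Q$ and columns $P$, with

$$B_{QP}=-\big(V_R^T(HE_J)_{RQ}\big)^{-1}\,\big(V^TE_KV\big)\,\big((HE_KV)_P\big)^{-1}.$$

Define $M=E_K+\Pi_RHE_JBHE_K$. By (a), $E_J$ and $E_K$ are $O(1)$. By (c), $B$ and $M$ are $O^*(1)$. The choice of $B$ gives

$$V^TMV=V^TE_KV+V_R^T(HE_J)_{RQ}\,B_{QP}\,(HE_KV)_P=0. \tag{5}$$

Write $B=B_1+\dots+B_n$, where $n=(r/\ell)^2$ and each summand is one block. By (b), the summand for $(\beta,\alpha)$ equals $\Pi_\beta HD(w_{\beta\alpha})H\Pi_\alpha$, with $w_{\beta\alpha}\ge0$ and $w_{\beta\alpha}=O^*(1)$. These are the weights used in Algorithm 1.

All step sizes and all single-step matrices in Algorithm 1 have norm at most $\delta^{-4}$. The rounded entries therefore lie in $\mathbb F_b$. Rounding changes each single-step matrix by at most $\delta^{21}$.

**Step 2: relaxation.** For $L\in\{J,K\}$, induction on $m$ gives

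$$(I-\Pi_LH)^m=E_L+\Pi_L(I-H_{LL})^mH_{LL}^{-1}\Pi_LH.$$

By (a), all these powers are bounded by a constant $C$. For a suitable $m=O(\log(1/\delta))$, the last term has norm at most $\delta^{21}$. Rounding changes the product of the $m$ steps by at most $C((1+C\delta^{21})^m-1)$. So the rounded Relax($L$) is within $\delta^{20}$ of $E_L$.

**Step 3: assembling the blocks.** One pass through line 3 is a product of five factors. Each is within $\delta^{20}$ of the corresponding factor on the left of (3), which has norm at most $\delta^{-4}$. The product thus differs from (3) by $O(\delta^4)$. So the $i$-th pass equals $E_J+Z_i$, where

$$Z_i=-\delta E_JB_iHE_J+O(\delta^2).$$

Expand the product of the $n$ passes. Since $E_J$ is idempotent, a term with $j$ factors $Z_i$ has norm at most $C^{j+1}\max_i\|Z_i\|^j$. There are at most $n^j$ such terms, and $Z_i=O^*(\delta)$. The terms with $j\ge2$ therefore sum to $O^*(\delta^2)$. Hence line 3 multiplies the error by

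$$E_J-\delta E_JBHE_J+O^*(\delta^2).$$

**Step 4: amplification.** By (2), $E_JE_K=E_K$ and $\Pi_RHE_K=0$. Lines 2–4, including their rounding errors, therefore multiply the error by

$$(I-\delta^{-1}\Pi_RH)\big(E_K-\delta E_JBHE_K+O^*(\delta^2)\big)+O(\delta)=M+O^*(\delta). \tag{6}$$

**Step 5: the filter.** Let $\tau=\lambda_{r+1}/2$. Let $f(x)=\prod_{j=1}^m(1-x/\rho_j)$ be the degree-$m$ Chebyshev polynomial of $[\tau,1]$, normalized by $f(0)=1$. On $[\tau,1]$ it satisfies $|f|\le2e^{-2m\sqrt\tau}$. Choose $m=O(\tau^{-1/2}\log(1/\delta))$ so that this bound is at most $\delta$. Then $|f|\le1$ on $[0,1]$, and $m\le1/\delta$.

Line 1 uses the step sizes $1/\rho_j$. They remain scalar after rounding, and so they define a polynomial $\tilde f$.

To compare $\tilde f$ with $f$, fix $x\in[0,1]$ and let $\rho_i$ be the nearest root. The roots lie in $[\tau,1]$ and are at least $1/m^2$ apart. Every factor with $j\ne i$ thus has modulus at least $1/(2m^2)$, so rounding multiplies their product by $1+O(m^3\delta^{21})$. That product has modulus at most $\max_{[0,1]}|f'|\le2m^2$, by Markov's polynomial inequality. The remaining factor changes by at most $\delta^{21}$. Hence

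$$|\tilde f(x)-f(x)|=O(m^3\delta^{21})\le\delta .$$

It follows that $\tilde f(H)=VFV^T+O(\delta)$, where $F$ is diagonal and $\|F\|\le2$.

**Step 6: conclusion.** By (5) and (6),

$$\Phi=\tilde f(H)\big(M+O^*(\delta)\big)\tilde f(H)=VF\,(V^TMV)\,FV^T+O^*(\delta)=O^*(\delta).$$

For $C_1$ large enough, $\|\Phi\|\le\varepsilon$. The number of steps is $O\big((n+\tau^{-1/2})\log(1/\delta)\big)$, and $n=O(r^2/k)$. $\square$

### A.2 Proof of Theorem 3.4

In both models we can write $H=ZX^TXZ/(144k)$, with $X$ a $k\times k$ standard Gaussian matrix. For compressed sensing, take $X=\mathcal{AS}$ and $Z=I$. For inpainting, write $\mathcal S=G(G^TG)^{-1/2}$, and take $X=\mathcal AG$ and $Z=\sqrt d\,(G^TG)^{-1/2}$.

All of the following statements hold with probability $1-o(1)$. By (F1), the singular values of $Z$ lie in $[1/2,4]$. Therefore

$$\frac{\sigma_j(X)^2}{576k}\le\lambda_j(H)\le\frac{\sigma_j(X)^2}{9k}\qquad\text{for all }j. \tag{7}$$

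By (F1) and (F2), $\|X\|\le3\sqrt k$ and $\sigma_1(X)\ge k^{-3/2}$. Hence

$$k^{-5}I\preceq H\preceq I. \tag{8}$$

The empirical law of the numbers $\sigma_j(X)/\sqrt k$ converges to the quarter-circle law on $[0,2]$ [19]. So a constant fraction of them exceed $1$, and a constant fraction are below $1/16$. By (7), the corresponding eigenvalues of $H$ are above $1/576$ and below $1/2304$, respectively. Thus Assumption 3.2 holds with an absolute constant $v_0$.

Let $r=\lceil k^{2/3}\rceil$. By the Courant–Fischer theorem, $\sigma_{r+1}(X)$ is at least the smallest singular value of the first $k-r$ columns of $X$. By (F1) with $t=r/(4\sqrt k)$, this is at least $r/(4\sqrt k)$. So $\lambda_{r+1}(H)\ge(r/(96k))^2$.

The law of $H$ is orthogonally invariant. We can therefore condition on its spectrum and apply Theorem 3.3. $\square$

### A.3 Proof of Theorem 3.5

We show that any fixed schedule is extremely unlikely to be accurate, and then take a union bound. To make the probability small enough, we run the schedule on many right-hand sides. This is the multi-instance method for lower bounds with advice [20].

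In both models, $H$ has a density on positive definite matrices that is proportional to

$$\det(H)^{-1/2}\,\varphi(H),\qquad\text{with }\varphi\text{ nonincreasing in the order }\preceq. \tag{9}$$

Indeed, the Wishart law has $\varphi(H)=e^{-72k\operatorname{tr}H}$. The matrix beta law has $\varphi(H)=\det(I-aH)^{(d-2k-1)/2}\,\mathbf 1\{aH\prec I\}$, with $a=144k/d$. See [21, Sections 3.2–3.3].

The next lemma adapts the hidden Wishart argument of [8].

**Lemma A.3 (Hidden Small Eigenvalues).** *Suppose a deterministic procedure computes at most $k-n$ adaptively chosen products $Hu$, where $n\ge1$. For every event $\mathcal G$ determined by the answers, and every $\varepsilon\in(0,1)$,*

$$\Pr(\mathcal G,\ H\preceq I)\le\varepsilon^{-n^2/2}\,\Pr(\mathcal G,\ \lambda_n(H)\le\varepsilon).$$

*Proof.* We may assume that there are exactly $k-n$ orthonormal queries. Complete them to an orthonormal basis. In this basis, the answers determine all of $H$ except its last $n\times n$ block $H_{22}$.

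Given the answers, the density of $H_{22}$ is proportional to (9). To see this, first replace $H$ by a standard Gaussian vector in the space of symmetric matrices. Each query reveals linear functionals that are chosen from the past. By induction, the unrevealed orthogonal component remains standard Gaussian. Bayes' rule transfers this conclusion to any law with a density.

Let $W=H_{22}-H_{21}H_{11}^{-1}H_{12}$. Since $\det H=\det H_{11}\det W$, the conditional density of $W\succ0$ is proportional to $\det(W)^{-1/2}\psi(W)$, with $\psi$ nonincreasing.

The map $W\mapsto\varepsilon W$ multiplies volume by $\varepsilon^{n(n+1)/2}$ and the determinant factor by $\varepsilon^{-n/2}$. It does not decrease $\psi$. Hence

$$\Pr(W\preceq\varepsilon I\mid\text{answers})\ge\varepsilon^{n^2/2}\,\Pr(W\preceq I\mid\text{answers}).$$

If $H\preceq I$, then $W\preceq I$. If $W\preceq\varepsilon I$, then $(H^{-1})_{22}=W^{-1}\succeq I/\varepsilon$, and interlacing gives $\lambda_n(H)\le\varepsilon$. Integrating over $\mathcal G$ proves the lemma. $\square$

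**Lemma A.4 (Fixed Families of Schedules).** *Let $1\le T\le k/4$ and $0<\varepsilon\le k^{-30}$. Let $\mathcal F$ be a fixed family of schedules with at most $T$ steps, such that*

$$\log_2|\mathcal F|\le\frac{k^2}{512\,T^2}\log_2\frac1\varepsilon. \tag{10}$$

*With probability $1-o(1)$, no member of $\mathcal F$ is $\varepsilon$-accurate.*

*Proof.* Put $n=\lfloor k/(2T+2)\rfloor$, so that $n\ge\max\{1,\,k/(8T)\}$. Draw $g_1,\dots,g_n\sim\mathcal N(0,I_k)$ independently of each other and of $H$. Let $\mathcal R$ be the event that (8) holds and $\|g_i\|\le k$ for all $i$. Then $\Pr(\mathcal R)=1-o(1)$.

Fix a schedule. For each $i$, run (1) from $z_0=0$ with target $z^*=H^{-1}g_i$, and call the output $x_i$. The two gradients are $Hz-g_i$ and $H(Hz-g_i)$, so each step costs two products. Computing all the $x_i$ and $Hx_i$ costs at most $n(2T+1)\le k-n$ products.

Let $\mathcal G$ be the event that

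$$\|x_i\|\le2k^6\quad\text{and}\quad\|Hx_i-g_i\|\le\varepsilon k^6\qquad\text{for all }i. \tag{11}$$

We have $x_i=(I-\Phi)H^{-1}g_i$. So $\mathcal G$ holds whenever $\mathcal R$ holds and the schedule is $\varepsilon$-accurate.

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $H$ for its $n$ smallest eigenvalues. If $\mathcal G$ holds and $\lambda_n(H)\le\varepsilon$, then for all $i,j\le n$,

$$|u_j^Tg_i|\le\|g_i-Hx_i\|+\lambda_j(H)\|x_i\|\le3\varepsilon k^6 .$$

Given $H$, the $n^2$ numbers $u_j^Tg_i$ are independent standard Gaussians. So this event has probability at most $(3\varepsilon k^6)^{n^2}$.

Apply Lemma A.3 conditionally on the $g_i$, and then average. We obtain

$$\Pr(\mathcal R,\ \|\Phi\|\le\varepsilon)\le\varepsilon^{-n^2/2}(3\varepsilon k^6)^{n^2}=(3k^6\sqrt\varepsilon)^{n^2}\le\varepsilon^{n^2/4}.$$

By (10), $|\mathcal F|\le\varepsilon^{-n^2/8}$. The probability that some member is $\varepsilon$-accurate is therefore at most $\Pr(\mathcal R^c)+\varepsilon^{1/8}=o(1)$. $\square$

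We can now prove the theorem. In each part, let $T$ be the integer part of the claimed lower bound. We may assume that $T\ge1$, and we have $T\le k/4$ if $c$ is small.

1. There are at most $2^{3kTb}$ schedules with at most $T$ steps and entries in $\mathbb F$. Condition (10) holds when $T^3\le k\log_2(1/\varepsilon)/(1536\,b)$.
2. Let $j=\lceil30\log_2k\rceil$. Repeating a $\frac12$-accurate schedule $j$ times gives a $2^{-j}$-accurate schedule. There are at most $2^{3kTb}$ such repetitions, and each has at most $jT\le k/4$ steps for large $k$. Condition (10) holds for this family when $T^3\le k/(1536\,bj)$.
3. There are at most $2^{5kb}$ schedules of the stated form with at most $T$ steps. Condition (10) holds when $T^2\le k\log_2(1/\varepsilon)/(2560\,b)$. $\square$

### A.4 Proof of Theorem 3.6

**Part 1.** Let $T=\lfloor(k-1)/2\rfloor$ and $\varepsilon=k^{-30}$, and follow the proof of Lemma A.4 with $n=1$. For every scalar schedule with at most $T$ steps, the output $x_1$ lies in

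$$\operatorname{span}\{g_1,Hg_1,\dots,H^{2T-1}g_1\}.$$

This space does not depend on the schedule, and $2T\le k-1$ products determine the action of $H$ on it. Let $\mathcal G$ be the event that some vector in the space satisfies (11). The same computation, now without a union bound, shows that an accurate scalar schedule exists with probability at most $\Pr(\mathcal R^c)+\varepsilon^{1/4}=o(1)$.

**Part 2.** Let $T=\lfloor c_Ak^{1/4}\rfloor$ and assume (8). Every factor of $\Phi$ has norm at most $3k^A$. Round all entries toward zero, to multiples of a number $\Delta>0$. For a schedule with at most $T$ steps, this changes $\Phi$ by at most $2T\Delta(3k^A)^T$.

Choose $\Delta$ so that this change is at most $k^{-31}$. A $k^{-31}$-accurate schedule then becomes $k^{-30}$-accurate, with entries in a fixed set of size $2^b$, where $b=O(AT\log k)$. Part 1 of Theorem 3.5 forces $T^3\ge c'k/(AT)$ for an absolute constant $c'>0$. This is false when $c_A$ is small.

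**Part 3.** We have $I-D(\eta)H=(H^{-1}-D(\eta))H$. Symmetric matrices whose kernel has dimension at least $j$ form an algebraic set of codimension $j(j+1)/2$. If $j(j+1)/2>k$, adding all diagonal matrices to this set still gives a set of measure zero.

The matrix $H^{-1}$ has a density. Almost surely, therefore, the kernel of $I-D(\eta)H$ has dimension at most $\sqrt{2k}$ for every $\eta\in\mathbb R^k$ at once. The nullity of a product is at most the sum of the nullities of its factors. So $\Phi=0$ requires $T\sqrt{2k}\ge k$. $\square$
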